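# Spanning trees of pairwise gains bound the excess losses of a micro-grid with saturation constraints

Claude

*Autonomous unpublished manuscript*

Abstract— **In gossip-type reactive power compensation, two compensators can compute how much they would reduce the distribution losses by acting on their own. We ask what these pairwise gains reveal about the reduction that all $m$ compensators could achieve together. We work in the standard quadratic loss model with a uniform inductance/resistance ratio. For every radial or meshed grid, all saturation limits and every feasible state, we prove that the joint reduction lies between the weights of the minimum and of the maximum spanning tree of the pairwise gains. As a consequence, if effective impedances are known, a random compensator that deals with the best of $s$ random partners removes on average at least a fraction $(s+1)/(m(m-1))$ of the excess losses. On every grid, this is the best one-step guarantee for a single exchange among $s+1$ compensators drawn independently of the limits and of the state.**

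## I. Introduction

The inverters of a micro-grid can reduce distribution losses by supplying reactive power close to the loads. In the gossip approach they do so two at a time, so that the grid is always in a feasible state. Bolognani, Carron, Di Vittorio, Romeres, Schenato and Zampieri [1] observed that saturation limits can stall this process if only neighbors cooperate, and they restored convergence by forwarding messages over several hops. Their argument rests on a qualitative fact [1, Lemma 3]: if the state is not optimal, then some pair of compensators can improve it.

We study the quantitative version of this fact. Each pair has a *gain*, namely the loss reduction that it can obtain alone. How are the gains related to the *excess losses*, that is, to the reduction that all $m$ compensators can obtain together? The answer is not evident, because different pairs share both power lines and inverter capacity. We prove that, in the model of [1] and in its extension to meshed grids,

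$$\min_T\sum_{e\in T}\text{gain}_e\;\le\;\text{excess losses}\;\le\;\max_T\sum_{e\in T}\text{gain}_e,$$

where $T$ ranges over the spanning trees of the complete graph on the compensators.

Earlier results are of three kinds. First, for radial grids without limits, suitably chosen pairs contract the expected excess losses by the factor $1-1/(m-1)$ [2]. With limits, [1] gives no rate, while [3] replaces pairwise descent by a dual method.

Second, two-coordinate descent under a sum constraint and bounds has been studied for general costs [4]–[8]. A common device is to split a feasible direction into at most $m-1$ feasible pair moves [4]–[7]. The resulting rates depend on the curvature of the cost. For example, [7, Theorem 3.1] gives the factor $1-1/(\kappa(m-1))$ for the best of all pairs, where $\kappa$ is a condition number. For a power grid, $\kappa$ can be arbitrarily large even when $m$ is fixed.

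Third, flow decomposition arguments in the manner of Weintraub [9] avoid condition numbers, but they bound the excess losses by the sum of all $m(m-1)/2$ gains. For general convex network costs, and hence for M-convex functions [10], order $m^2$ terms are necessary (Section VI).

Our upper bound has $m-1$ terms and no condition number. Without limits, it follows from Kirchhoff's formula for random spanning trees, which also underlies Foster's theorem [11], [12]. The steps prescribed by that argument may violate the limits. We therefore draw the tree from a different network, built from the $\ell_1$ Lewis weights [13], [14] of a transport plan, and show that the corresponding steps are feasible and dissipate no additional energy.

We then use the bound to design a protocol in which relays bid for the exchange, with an optimal one-step contraction factor. We also determine the exact worst-case rate of the protocol of [1].

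## II. Micro-grid model

The micro-grid is a connected graph $\mathcal G$, not necessarily radial, with node set $\mathcal V$. Line $\ell$ has impedance $r_\ell e^{j\theta}$, where $r_\ell>0$ and the angle $\theta$, with $\cos\theta>0$, is common to all lines.

Let $\mathbf 1_v$ be the indicator vector of node $v$, and let $b_e=\mathbf 1_h-\mathbf 1_k$ for any ordered pair of nodes $e=(h,k)$. Let

$$L=\sum_\ell r_\ell^{-1}b_\ell b_\ell^T$$

be the Laplacian of the grid, and let $X$ be its pseudoinverse. The modulus of the effective impedance between $h$ and $k$ is $R_{hk}=b_{hk}^TXb_{hk}$. By the Cauchy–Schwarz inequality,

$$(x_h-x_k)^2\le R_{hk}\;x^TLx\qquad\text{for all }x\in\mathbb R^{\mathcal V}.\tag{1}$$

We use the approximation for large nominal voltage of [1], [2]. Up to a positive factor, the losses caused by the reactive power injections $q\in\mathbb R^{\mathcal V}$ are

$$J(q)=\tfrac12\,q^TXq.$$

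We write $y=-Xq$ and $\nu_{hk}=y_h-y_k$. In this approximation, $\nu_{hk}$ is obtained from the voltage phasors $u_h$ and $u_k$ by formula (7) of [1]. All our statements refer to this model, with $\nu_{hk}$ measured exactly.

## III. Excess losses and pairwise gains

Let $\mathcal C\subseteq\mathcal V$ be the set of compensators, with $m=|\mathcal C|\ge3$. The injections at the other nodes, the loads, are fixed. The problem is

$$\min_{q_v,\;v\in\mathcal C}J(q)\quad\text{subject to}\quad\mathbf 1^Tq=0,\quad q_v^{\min}\le q_v\le q_v^{\max}\ \ (v\in\mathcal C).\tag{2}$$

The limits may be asymmetric, infinite or coincident. We assume that (2) is feasible and call $q^{\rm opt}$ its unique solution. The *excess losses* at a feasible state $q$ are

$$\tilde J(q)=J(q)-J(q^{\rm opt})=y^T\Delta-\tfrac12\Delta^TX\Delta,\qquad\Delta=q^{\rm opt}-q.\tag{3}$$

Let $\delta_v^{\min}=q_v^{\min}-q_v\le0$ and $\delta_v^{\max}=q_v^{\max}-q_v\ge0$. The exchange $q\mapsto q+\delta b_{hk}$ is feasible when $\delta$ belongs to

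$$I_{hk}=\big[\max\{\delta_h^{\min},-\delta_k^{\max}\},\ \min\{\delta_h^{\max},-\delta_k^{\min}\}\big].$$

The limits of $k$ enter with reversed signs because $k$ moves by $-\delta$. We read formula (6) of [1] in this way. The *gain* of the pair is

$$g_{hk}(q)=\max_{\delta\in I_{hk}}\Big(\nu_{hk}\delta-\tfrac12R_{hk}\delta^2\Big).\tag{4}$$

Clearly $g_{hk}=g_{kh}\ge0$. The maximizer $\delta_{hk}$ is the projection of $\nu_{hk}/R_{hk}$ on $I_{hk}$.

The next notion identifies the compensators beyond which messages need not travel. A set $\mathcal F\subseteq\mathcal C$ is *slack* at $q$ if removing the limits of all its members changes none of the gains $g_{hk}(q)$. The empty set is always slack, and so is any set of compensators without limits.

Let $\mathcal K_{\mathcal F}$ be the graph on $\mathcal C$ in which $h$ and $k$ are adjacent if some path of $\mathcal G$ joins them and has no interior node in $\mathcal F$. Thus $\mathcal K_\emptyset$ is complete, and $\mathcal K_{\mathcal C}$ joins electrical neighbors only. Every $\mathcal K_{\mathcal F}$ contains $\mathcal K_{\mathcal C}$ and is therefore connected. We define

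$$W_{\mathcal F}(q)=\max\Big\{\sum_{e\in T}g_e(q)\ :\ T\text{ is a spanning tree of }\mathcal K_{\mathcal F}\Big\}.$$

## IV. Spanning tree bounds

### A. Decomposition into a random forest

In this subsection, $\mathcal F$ is any subset of $\mathcal C$, and $\Delta\neq0$ is any vector supported on $\mathcal C$ with $\mathbf 1^T\Delta=0$. We first replace the grid by direct wires between compensators, using the classical splitting of a current into parallel paths (see [15]).

*Lemma 1:* There are a set $\mathcal A$ of edges of $\mathcal K_{\mathcal F}$, each with one orientation, and numbers $\mu_e,\tau_e>0$ for $e\in\mathcal A$, such that:

i) $\sum_e\mu_eb_e=\Delta$ and $\sum_e\tau_e\mu_e^2=\Delta^TX\Delta$;

ii) a compensator $v\notin\mathcal F$ is the tail of an edge only if $\Delta_v>0$, is the head of an edge only if $\Delta_v<0$, and satisfies $\sum_{e\ni v}\mu_e=|\Delta_v|$;

iii) if $z=\sum_et_eb_e$ with $t\in\mathbb R^{\mathcal A}$, then $z^TXz\le\sum_e\tau_et_e^2$.

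*Proof:* Let $\phi=X\Delta$. Orient each line so that $\xi_\ell=b_\ell^T\phi/r_\ell\ge0$. Then $\sum_\ell\xi_\ell b_\ell=L\phi=\Delta$. The flow $\xi$ is acyclic, because $\phi$ strictly decreases along every line that carries flow. By flow decomposition [16, Ch. 3], $\xi$ is a sum of positive path flows, each going from a node with $\Delta_v>0$ to a node with $\Delta_v<0$.

Cut every path at those of its interior nodes that belong to $\mathcal F$. Each resulting piece $P$ inherits the value $\mu_P$ of its path, so that $\sum_{P\ni\ell}\mu_P=\xi_\ell$. Let $\mathcal A$ consist of the pairs $e=(h,k)$ such that some piece goes from $h$ to $k$. Let $\mu_e$ be the total value of these pieces, and let

$$\tau_e=(\phi_h-\phi_k)/\mu_e>0.$$

Property ii) and the first identity in i) hold by construction. Moreover, $\sum_e\tau_e\mu_e^2=\sum_e\mu_eb_e^T\phi=\Delta^TX\Delta$.

For a piece $P$ from $h$ to $k$ we have $\sum_{\ell\in P}r_\ell\xi_\ell=\phi_h-\phi_k$. Hence, for any $x$, the Cauchy–Schwarz inequality gives

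$$\frac{(x_h-x_k)^2}{\phi_h-\phi_k}\le\sum_{\ell\in P}\frac{(b_\ell^Tx)^2}{r_\ell\xi_\ell}.$$

Multiplying by $\mu_P$ and summing over the pieces, we obtain $\sum_e(b_e^Tx)^2/\tau_e\le x^TLx$. Now take $x=Xz$, for which $x^TLx=z^TXz$. Then

$$z^TXz=\sum_et_e\,b_e^Tx\le\Big(\sum_e\tau_et_e^2\Big)^{1/2}\big(z^TXz\big)^{1/2},$$

which proves iii). ∎

The next lemma is the $\ell_1$ case of Lewis's change of density [13], [14]. We include a proof for completeness.

*Lemma 2:* Let $U$ be the span of $\{b_e:e\in\mathcal A\}$. There is a positive definite operator $M$ on $U$ such that

$$M^{-1}=\sum_{e\in\mathcal A}\mu_e\lambda_e\,b_eb_e^T,\qquad\text{where }\lambda_e=(b_e^TMb_e)^{-1/2}.\tag{5}$$

*Proof:* On the positive definite operators of $U$, consider

$$\Phi(M)=2\sum_e\mu_e(b_e^TMb_e)^{1/2}-\log\det M.$$

Since the $b_e$ span $U$, there is $c>0$ with $\sum_e\mu_e|b_e^Tx|\ge c$ for all unit vectors $x\in U$. Taking eigenvectors for $x$, we see that the first term of $\Phi$ is at least $2c\sqrt{\sigma_i}$ for each eigenvalue $\sigma_i$ of $M$. Therefore

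$$\Phi(M)\ge\sum_i\Big(\frac{2c\sqrt{\sigma_i}}{\dim U}-\log\sigma_i\Big).$$

Each summand is bounded below and diverges as $\sigma_i$ tends to $0$ or to $\infty$. Hence $\Phi$ has a minimizer, and the vanishing of the gradient there is (5). ∎

We can now strengthen the decomposition used in [1, Lemma 3] by adding a bound on the energy.

*Lemma 3:* There are a random forest $T\subseteq\mathcal A$ and numbers $\lambda_e>0$ such that:

i) $\mathbb E\sum_{e\in T}\lambda_eb_e=\Delta$;

ii) $\lambda_e\le|\Delta_v|$ whenever $v\notin\mathcal F$ is an endpoint of $e$;

iii) $\mathbb E\sum_{e\in T}\lambda_e^2R_e\le\Delta^TX\Delta$.

*Proof:* Take $M$ and $\lambda_e$ from Lemma 2, and put $\gamma_e=\mu_e\lambda_e$ and $M_{ef}=b_e^TMb_f$. By (5), $M$ inverts the Laplacian of the graph $\mathcal A$ with conductances $\gamma_e$. In that network, edge $e$ therefore has effective resistance $M_{ee}=\lambda_e^{-2}$.

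In each connected component of $\mathcal A$, draw a spanning tree with probability proportional to the product of its conductances. Let $T$ be the union of these trees. Kirchhoff's formula [12, Ch. 4] states that the probability of an edge is its conductance times its effective resistance. Thus

$$\mathbb P[e\in T]=\gamma_eM_{ee}=\mu_e/\lambda_e,\tag{6}$$

and i) follows from Lemma 1 i).

Applying (5) to the vector $Mb_e$ gives

$$b_e=\sum_f\gamma_fM_{ef}\,b_f.\tag{7}$$

Let $v\notin\mathcal F$ be an endpoint of $e$. We read (7) in coordinate $v$ and use $|M_{ef}|\le(M_{ee}M_{ff})^{1/2}=1/(\lambda_e\lambda_f)$. This yields

$$1\le\sum_{f\ni v}\gamma_f|M_{ef}|\le\frac1{\lambda_e}\sum_{f\ni v}\mu_f=\frac{|\Delta_v|}{\lambda_e},$$

which is ii).

Finally, (7) and Lemma 1 iii) give $R_e\le\sum_f\tau_f\gamma_f^2M_{ef}^2$, while (5) gives $\sum_e\gamma_eM_{ef}^2=M_{ff}$. Together with (6), these imply

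$$\mathbb E\sum_{e\in T}\lambda_e^2R_e=\sum_e\gamma_eR_e\le\sum_f\tau_f\gamma_f^2M_{ff}=\sum_f\tau_f\mu_f^2=\Delta^TX\Delta.$$

∎

### B. A path that underestimates the excess losses

For the lower bound, a single explicit tree suffices. The proof combines the optimality conditions of (2) with the truncation of a potential, as in capacitary inequalities [17].

*Lemma 4:* Let $q$ be feasible, and number the compensators so that $y_1\ge\dots\ge y_m$. Then

$$\sum_{i=1}^{m-1}g_{i,i+1}(q)\le\tilde J(q).$$

*Proof:* Let $\Delta=q^{\rm opt}-q$. By the optimality conditions, there is a constant $c$ such that $\phi=X\Delta+c\mathbf 1$ and $p=y-\phi$ satisfy, for $v\in\mathcal C$,

$$p_v>0\Rightarrow\Delta_v=\delta_v^{\max},\qquad p_v<0\Rightarrow\Delta_v=\delta_v^{\min}.\tag{8}$$

Hence (3) becomes

$$\tilde J(q)=\tfrac12\phi^TL\phi+\sum_{v\in\mathcal C}|p_v||\Delta_v|.\tag{9}$$

Write $p_v^\pm=\max\{\pm p_v,0\}$. For $i<m$, define

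$$\alpha_i=\min\{y_i,\phi_i\}=y_i-p_i^+,\qquad\beta_i=\max\{y_{i+1},\phi_{i+1}\}=y_{i+1}+p_{i+1}^-,$$

and $t_i=\max\{\alpha_i-\beta_i,0\}$. Then $0\le\nu_{i,i+1}\le t_i+p_i^++p_{i+1}^-$. The optimal step of the pair $(i,i+1)$ lies between $0$ and $\min\{\delta_i^{\max},-\delta_{i+1}^{\min}\}$. So (4) and (8) give

$$g_{i,i+1}\le\frac{t_i^2}{2R_{i,i+1}}+p_i^+|\Delta_i|+p_{i+1}^-|\Delta_{i+1}|.\tag{10}$$

For each $i$ with $t_i>0$, let $\phi^{(i)}$ be obtained by projecting every entry of $\phi$ on $[\beta_i,\alpha_i]$. Since $\phi_{i+1}\le\beta_i<\alpha_i\le\phi_i$, its entries at compensators $i$ and $i+1$ differ by $t_i$. By (1),

$$t_i^2/R_{i,i+1}\le\phi^{(i)T}L\phi^{(i)}.$$

The intervals $[\beta_i,\alpha_i]\subseteq[y_{i+1},y_i]$ have disjoint interiors. Thus $\sum_i|b_\ell^T\phi^{(i)}|\le|b_\ell^T\phi|$ on every line $\ell$, and consequently

$$\sum_i\phi^{(i)T}L\phi^{(i)}\le\phi^TL\phi.$$

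Summing (10) over $i$ and comparing with (9) concludes the proof. ∎

### C. Main result

*Theorem 5:* Let $q$ be a feasible state of (2), and let $\mathcal F$ be slack at $q$, for instance $\mathcal F=\emptyset$. With the compensators numbered as in Lemma 4,

$$\sum_{i=1}^{m-1}g_{i,i+1}(q)\;\le\;\tilde J(q)\;\le\;W_{\mathcal F}(q).\tag{11}$$

In particular, $\tilde J(q)$ lies between the weights of the minimum and of the maximum spanning tree of the complete graph on $\mathcal C$ weighted by the gains.

*Proof:* The first inequality is Lemma 4. For the second, we may assume $\Delta=q^{\rm opt}-q\ne0$ and apply Lemma 3.

Let $e=(h,k)\in\mathcal A$. By Lemma 1 ii) and Lemma 3 ii), if $h\notin\mathcal F$ then $0<\lambda_e\le\Delta_h\le\delta_h^{\max}$. Likewise, if $k\notin\mathcal F$ then $0<\lambda_e\le-\Delta_k\le-\delta_k^{\min}$. The step $\lambda_e$ is therefore feasible once the limits of $\mathcal F$ are removed. Since $\mathcal F$ is slack,

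$$g_e\ge\lambda_e\,y^Tb_e-\tfrac12\lambda_e^2R_e.$$

Summing over $T$ and taking expectations, we find

$$\mathbb E\sum_{e\in T}g_e\ge y^T\Delta-\tfrac12\Delta^TX\Delta=\tilde J(q).$$

Every realization of $T$ extends to a spanning tree of $\mathcal K_{\mathcal F}$, and gains are nonnegative. The left-hand side is therefore at most $W_{\mathcal F}(q)$. ∎

Theorem 5 gives a stopping rule: if no pair can gain more than $\eta$, then the excess losses are at most $(m-1)\eta$. The following construction shows that the factor $m-1$ cannot be reduced on any grid.

*Lemma 6:* Fix the grid, the loads and a compensator $c$. For every $\eta>0$, there are limits and a feasible state such that $g_{vc}\le\eta$ for $v\neq c$, all other gains vanish, and $\tilde J\ge(m-1)\eta-O(\eta^2)$ as $\eta\to0$.

*Proof:* The matrix $[b_{vc}^TXb_{wc}]_{v,w\in\mathcal C\setminus\{c\}}$ is positive definite. Hence there is a vector $q$ with the given loads such that $\mathbf 1^Tq=0$ and $\nu_{vc}=1$ for all compensators $v\ne c$. Give $c$ no limits, and give each other compensator $v$ the limits $[q_v,q_v+\eta]$.

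Only $c$ can reduce its injection, so pairs that avoid $c$ have zero gain. Also $g_{vc}\le\eta$ by (4). The feasible move $\eta\sum_{v\neq c}b_{vc}$ reduces the losses by $(m-1)\eta-O(\eta^2)$. ∎

## V. Proposed distributed algorithm

### A. Available information and communication graph

As in [1], compensators communicate over a connected graph $\mathcal H$, iterations do not overlap, and each iteration is started by a compensator drawn uniformly and independently.

We assume that a compensator $k$ reached by a message of $h$ knows $R_{hk}$. If the grid is radial and messages follow the power lines, $R_{hk}$ is the distance accumulated along the hops, as in [1]. The effect of overestimating it is discussed after Theorem 7.

### B. Multi-hop algorithm with bids

In [1], a relay holds all the data needed to evaluate an exchange with the sender, but does not use them. We let it bid instead. Greedy choice of the partner was proposed for average consensus by Üstebay, Oreshkin, Coates and Rabbat [18].

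**Call**

i) The triggered compensator $h$ measures $u_h$;

ii) it sends $(h,u_h,\delta_h^{\min},\delta_h^{\max})$ over $\mathcal H$ toward a set $S\subseteq\mathcal C\setminus\{h\}$ of bidders.

**Bid**

i) Each $k\in S$ measures $u_k$ and computes $\delta_{hk}$ and $g_{hk}$;

ii) the bids $(k,\delta_{hk},g_{hk})$ travel back toward $h$, and each relay passes on only the one with the largest gain.

**Award**

i) Compensator $h$ notifies the best bidder $k$;

ii) the two compensators actuate $q^+=q+\delta_{hk}b_{hk}$.

If the call is flooded along a spanning tree of $\mathcal H$, then $S=\mathcal C\setminus\{h\}$ and an iteration takes at most $3(m-1)$ transmissions.

The flood can be cut short when $\mathcal H$ contains $\mathcal K_{\mathcal C}$. Suppose that the members of a slack set $\mathcal F$ bid but do not relay, while all other compensators relay to all their neighbors. Then the call still reaches every neighbor of $h$ in $\mathcal K_{\mathcal F}$, because consecutive compensators on a path of $\mathcal G$ are adjacent in $\mathcal K_{\mathcal C}$.

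### C. Rate of convergence

*Theorem 7:* Let $q$ be feasible and let $1\le s\le m-1$.

i) Suppose that $\mathcal F$ is slack at $q$ and that, for each $h$, the set $S$ contains the neighbors of $h$ in $\mathcal K_{\mathcal F}$. Then

$$\mathbb E\,\tilde J(q^+)\le\Big(1-\frac1{m-1}\Big)\tilde J(q).$$

ii) If $S$ is a uniformly random subset of $\mathcal C\setminus\{h\}$ of size $s$, then

$$\mathbb E\,\tilde J(q^+)\le\Big(1-\frac{s+1}{m(m-1)}\Big)\tilde J(q).\tag{12}$$

iii) Fix any grid and loads. Consider any rule that draws $s+1$ compensators, with a distribution independent of the limits and of the state, and then performs one feasible exchange between two of them. No factor smaller than the one in (12) holds for this rule for all limits and feasible states.

*Proof:* Let $T$ be a tree attaining $W=W_{\mathcal F}(q)$, where $\mathcal F=\emptyset$ in case ii). Let $e^*$ be a heaviest edge of $T$, so that $g_{e^*}\ge W/(m-1)$. If $h$ is an endpoint of $e^*$, let $a(h)$ be the other endpoint. Otherwise, let $a(h)$ be the neighbor of $h$ in $T$ in the direction of $e^*$.

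The best bidder is at least as good as the following choice: take $a(h)$ if it belongs to $S$, and a uniformly random element of $S$ otherwise. Given $h$, this selects $a(h)$ with some probability $\alpha$, and each other partner with probability $\beta=(1-\alpha)/(m-2)$. Here $\alpha=1$ in case i) and $\alpha=s/(m-1)$ in case ii). In both cases $\alpha\ge\beta$.

The edge $e^*$ is thus selected with probability $2\alpha/m$, and every other edge of $T$ with probability $(\alpha+\beta)/m$. The expected gain is at least

$$\frac{(\alpha+\beta)W+(\alpha-\beta)g_{e^*}}m\ \ge\ \frac{m\alpha+(m-2)\beta}{m(m-1)}\,W=\frac{(m-1)\alpha+1}{m(m-1)}\,W.$$

Since $W\ge\tilde J(q)$ by Theorem 5, i) and ii) follow.

For iii), some compensator $c$ is drawn with probability at most $(s+1)/m$. In the instance of Lemma 6, the expected loss reduction is then at most $\eta(s+1)/m$. We divide by $\tilde J\ge(m-1)\eta-O(\eta^2)$ and let $\eta\to0$. ∎

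Iterating i) or ii) gives geometric convergence in expectation. For $s=m-1$, statement iii) covers every pairwise rule. So a supervisor with full knowledge of the grid has no better one-step guarantee than a random compensator that chooses its own partner. We make no optimality claim for sequences of several exchanges.

Suppose now that bids and steps are computed with a distance $d\in[R_{hk},\kappa R_{hk}]$ in place of $R_{hk}$. The feasible step $\delta_{hk}/\kappa$ shows that the computed gain is at least $g_{hk}/\kappa$. The actual loss reduction is at least the computed gain. Hence i) and ii) hold with the guaranteed reduction divided by $\kappa$.

We finally turn to the protocol of [1]. There, the sender $h$, the responder $k$ and the accumulated distance $d\ge R_{hk}$ are produced by a random walk that does not depend on the state. The step is the projection of $\nu_{hk}/d$ on $I_{hk}$, and nothing happens if $k=h$. With $\rho=R_{hk}/d$, define

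$$\pi_{hk}=\mathbb E\big[\rho(2-\rho)\,\mathbb 1\{\text{the pair }\{h,k\}\text{ is selected}\}\big],\qquad\pi_{\min}=\min_{h\ne k}\pi_{hk}.$$

*Theorem 8:* For all limits and feasible initial states, the protocol of [1] satisfies

$$\mathbb E\,\tilde J(q(t))\le(1-\pi_{\min})^t\,\tilde J(q(0)).$$

On every grid, there are limits for which equality holds for all $t$, with $\tilde J(q(0))>0$.

*Proof:* If $\nu_{hk}/d\notin I_{hk}$, the step equals $\delta_{hk}$ and reduces the losses by $g_{hk}$. Otherwise it reduces them by $\rho(2-\rho)\nu_{hk}^2/(2R_{hk})$. In both cases the reduction is at least $\rho(2-\rho)g_{hk}$. Its expectation is thus at least $\pi_{\min}\sum_{\{h,k\}}g_{hk}$, which is at least $\pi_{\min}\tilde J$ by Theorem 5.

For equality, give no limits to a pair attaining $\pi_{\min}$, set $q_v^{\min}=q_v^{\max}=0$ for all other compensators, and start from a non-optimal state. Each selection of this pair multiplies $\tilde J$ by $(1-\rho)^2$, and no other selection changes the state. ∎

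Theorem 8 needs only the sum of all gains. It is Theorem 7 that requires the tree.

## VI. Examples

*A single feeder.* Let $m\ge5$ compensators lie along a line, and let $\mathcal H$ join consecutive ones, so that $\rho=1$. In the protocol of [1], the sender picks a random neighbor and each interior relay forwards with probability $\epsilon$. For a pair at distance $i$ in $\mathcal H$, the value of $m\pi_{hk}$ is $\epsilon^{i-1}(1-\epsilon)$, $\epsilon^{i-1}(\frac32-\epsilon)$ or $2\epsilon^{i-1}$, according to whether the pair contains zero, one or two ends of the line. Hence

$$\pi_{\min}=\frac{\epsilon^{m-4}}m\,\min\Big\{1-\epsilon,\ \epsilon\big(\tfrac32-\epsilon\big),\ 2\epsilon^2\Big\}.$$

The minimum equals $1-\epsilon$ for $\epsilon\ge\frac12$. The best worst-case rate per iteration is therefore obtained at $\epsilon=1-1/(m-3)$, where $\pi_{\min}\sim1/(\mathrm em^2)$ and a message makes order $m$ hops on average. With bids, an iteration takes at most $3(m-1)$ transmissions and removes on average at least a fraction $1/(m-1)$ of the excess losses. The worst-case guarantee per transmission improves by a factor of order $m$.

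*A ring.* Consider four compensators on a cycle of unit impedances, and let $\Delta=(1,-1,1,-1)$. Then $\Delta^TX\Delta=1$, and $R_e=3/4$ for each line. The procedure of [1, Lemma 3] splits $\Delta$ into two unit exchanges, whose energies add up to $3/2$. Lemma 3 instead selects three of the four lines at random, with steps $\lambda_e=2/3$. Their energies add up to exactly $1$.

*Other quadratic costs.* Let $m=3$, with no limits and $y=(0,1,0)$. Suppose that $b_{12}$ and $b_{23}$ have unit norm and inner product $c\in(0,1)$ for the quadratic form. This cannot happen in a grid, since it violates $R_{13}\le R_{12}+R_{23}$. The gains are $\frac12,\frac12,0$, while the excess cost is $1/(1-c)$. So the upper bound in (11) fails by an arbitrary factor for general convex quadratic costs.

*Other network costs.* For even $m$, join each of $m/2$ sources to each of $m/2$ sinks by an arc with flow in $[0,1]$ and cost $-1$ per unit. At zero flow, every gain is $0$ or $1$, so the maximum spanning tree weighs $m-1$. The excess cost is $m^2/4$. So the upper bound is not a general property of convex network flows.

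## VII. Conclusions

In the quadratic model, the excess losses of a micro-grid lie between two spanning tree sums of pairwise gains, whatever the topology, the impedances and the saturation limits. This yields a sharp stopping rule and a multi-hop protocol with an optimal one-step guarantee. We have not considered the nonlinear power flow equations or concurrent exchanges.

The result also applies to the minimization of a smooth function $F$ of $m$ variables under a sum constraint and bounds. The model decrease $-\nabla F^T\Delta-\frac\Lambda2\|\Delta\|^2$ has the form (3) for a star with line impedances $\Lambda$ and compensators at the leaves. Assume, as in [7], that this model underestimates the decrease of $F$ for pair moves. Assume also that its feasible maximum is at least $(F-\min F)/\kappa$, which is the proximal Polyak–Łojasiewicz condition. By Theorem 7, a random coordinate paired with its best partner then contracts $F-\min F$ in expectation by the factor $1-1/(\kappa(m-1))$. This is the factor obtained in [7, Theorem 3.1] by examining all $m(m-1)/2$ pairs, and here it requires only $m-1$ of them.

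## References

[1] S. Bolognani, A. Carron, A. Di Vittorio, D. Romeres, L. Schenato, and S. Zampieri, "Distributed multi-hop reactive power compensation in smart micro-grids subject to saturation constraints," in *Proc. IEEE Conference on Decision and Control*, 2012.

[2] S. Bolognani and S. Zampieri, "A distributed control strategy for reactive power compensation in smart microgrids," *IEEE Transactions on Automatic Control*, vol. 58, 2013. arXiv:1106.5626.

[3] S. Bolognani, R. Carli, G. Cavraro, and S. Zampieri, "A distributed control strategy for optimal reactive power flow with power constraints," in *Proc. IEEE Conference on Decision and Control*, 2013.

[4] P. Tseng and S. Yun, "Block-coordinate gradient descent method for linearly constrained nonsmooth separable optimization," *Journal of Optimization Theory and Applications*, vol. 140, 2009.

[5] N. List and H. U. Simon, "General polynomial time decomposition algorithms," *Journal of Machine Learning Research*, vol. 8, 2007.

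[6] I. Necoara and A. Patrascu, "A random coordinate descent algorithm for optimization problems with composite objective function and linear coupled constraints," *Computational Optimization and Applications*, vol. 57, 2014.

[7] A. V. Ramesh, A. Mishkin, M. Schmidt, Y. Zhou, J. W. Lavington, and J. She, "Analyzing and improving greedy 2-coordinate updates for equality-constrained optimization via steepest descent in the 1-norm," arXiv:2307.01169.

[8] J. Lee and S. Yun, "Linear convergence and cycle complexity of safeguarded almost cyclic two-coordinate descent under quadratic growth," arXiv:2612.43460.

[9] A. Weintraub, "A primal algorithm to solve network flow problems with convex costs," *Management Science*, vol. 21, 1974.

[10] K. Murota, *Discrete Convex Analysis*. SIAM, 2003.

[11] R. M. Foster, "The average impedance of an electrical network," in *Contributions to Applied Mechanics (Reissner Anniversary Volume)*, 1949.

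[12] R. Lyons and Y. Peres, *Probability on Trees and Networks*. Cambridge University Press, 2016.

[13] D. R. Lewis, "Finite dimensional subspaces of $L_p$," *Studia Mathematica*, vol. 63, 1978.

[14] M. B. Cohen and R. Peng, "$\ell_p$ row sampling by Lewis weights," in *Proc. ACM Symposium on Theory of Computing*, 2015.

[15] R. J. Duffin, "The extremal length of a network," *Journal of Mathematical Analysis and Applications*, vol. 5, 1962.

[16] R. K. Ahuja, T. L. Magnanti, and J. B. Orlin, *Network Flows: Theory, Algorithms, and Applications*. Prentice Hall, 1993.

[17] V. Maz'ya, *Sobolev Spaces*, 2nd ed. Springer, 2011.

[18] D. Üstebay, B. Oreshkin, M. Coates, and M. Rabbat, "Greedy gossip with eavesdropping," *IEEE Transactions on Signal Processing*, vol. 58, 2010. arXiv:0909.1830.
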